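# Which local aggregation rules are logical when menus have more than two options?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local rules for aggregating single-valued choices from the $r$-element subsets (menus) of a set $A$, and ask which of them have a nontrivial symmetric class of invariant sets. For $r=2$ and $5\le |A|<\omega$, Polyakov showed that these are the neutral rules. We answer the question for every finite $r\ge2$ and every $|A|>r$, taking invariant sets to be topologically closed when $A$ is infinite. The main theorem concerns *regular* sets, which on each menu either fix the choice or allow every option; for $r=2$ this is no restriction. Let $|A|\ge r+2$ and $|A|\ne 2r$. A local rule has a nontrivial symmetric class of regular invariant sets if and only if it is neutral or obeys a generalized majority principle. The class can be chosen rational if and only if the rule is neutral. In both cases the largest such class is that of one of at most five explicit three-agent rules.

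## 1 Introduction

Following Tarski's view of logical notions, Polyakov [6] calls an aggregation rule *logical* if it has a nontrivial class of invariant sets (restricted domains) that is closed under permutations of the options. His main theorem treats choice from the two-element subsets of a finite set with at least five elements. It says that a local rule is logical exactly when it is neutral, that the domains may then be taken rational, and that the rule then has the same invariant sets as one of four standard rules. The proof rests on Post's classification of Boolean clones.

The concluding section of [6] raises the problem of larger menus. It observes that the representation of rules used in the proof fails there, and it suggests that a generalization may need additional restrictions on the rules or a broader notion of triviality.

We solve this problem for menus of any fixed finite size, assuming nothing about the rules beyond locality and unanimity. Theorem 1 contains Polyakov's theorem as the case of $r=2$ and finite $A$. For $r\ge3$ it exhibits a new family of logical rules that need not be neutral, including plurality voting by an odd number of agents with arbitrary local tie-breaking. Theorem 2 settles the two exceptional cardinalities of $A$. Theorem 3 drops the regularity assumption.

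Shelah [9], who introduced the clone method in this setting, and Polyakov and Shamolin [7] also treat larger menus. They study a single invariant set that is itself symmetric, which is a much stronger requirement. Polyakov [5] classifies symmetric conservative clones. These correspond to rules that use the same operation on every menu and always return one of the proposed options. We make neither assumption. The algebraic precedents of our arguments are indicated in Sections 3 and 4. Apart from elementary group theory, the only outside result used in the proofs is the Baker–Pixley theorem [1].

## 2 General design

Fix an integer $r\ge2$ and a set $A$, finite or infinite, with $|A|>r$. The elements of $B=[A]^r$ are *menus*, and $C=\prod_{b\in B}b$ is the set of *choice functions*. We denote this model by $\mathfrak C_r(A)$. For a permutation $\sigma\in S_A$, put
$$c_\sigma(b)=\sigma^{-1}(c(\sigma b)),\qquad D_\sigma=\{c_\sigma:c\in D\}\quad(D\subseteq C).$$
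A choice function is *rational* if it picks the first element of each menu in some linear order on $A$. A set of choice functions, or a class of such sets, is rational if all its members are.

An *aggregation rule* is a map $f:C^n\to C$ with $f(c,\dots,c)=c$. It is *local* if there are operations $f_b:b^n\to b$ such that
$$f(c_1,\dots,c_n)(b)=f_b(c_1(b),\dots,c_n(b)).$$
These operations are idempotent, that is, $f_b(x,\dots,x)=x$. From now on, $f$ is a local rule. A set $D\subseteq C$ is *invariant* if $f(D^n)\subseteq D$, and $\operatorname{Inv}f$ is the class of invariant sets.

**Definition 1** (see [6]). A class $\mathscr D$ of subsets of $C$ is *symmetric* if $D_\sigma\in\mathscr D$ for all $D\in\mathscr D$ and $\sigma\in S_A$. A set is *trivial* if it is empty or equals $\{c\in C:c|_X=d|_X\}$ for some $X\subseteq B$ and $d\in C$. A class is *nontrivial* if it has a nontrivial member.

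Write $D[b_1,\dots,b_k]=\{(c(b_1),\dots,c(b_k)):c\in D\}$. Outside the case treated in [6], two kinds of nontrivial sets are invariant for reasons unrelated to symmetry. If $A$ is infinite, every local rule preserves the set of functions that differ from a given one on finitely many menus. If $r\ge3$, every rule that always returns one of the proposed options preserves every product $\prod_b S_b$ with $S_b\subseteq b$. The next definition sets both kinds aside.

**Definition 2.** A set $D\subseteq C$ is *closed* if it contains every $c\in C$ that agrees with some member of $D$ on each finite set of menus. It is *regular* if it is nonempty and closed, and each $D[b]$ is either a singleton or all of $b$. In the latter case the menu $b$ is *free* in $D$.

For finite $A$ all sets are closed, and if in addition $r=2$, all nonempty sets are regular. A regular set $D$ is trivial exactly when $D=\prod_bD[b]$.

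**Definition 3.** A set $D$ is *stable* if $D_\sigma\in\operatorname{Inv}f$ for all $\sigma\in S_A$. The class of regular stable sets is denoted by $\operatorname{Log}f$. Rules $f$ and $g$ are *logically equivalent* if $\operatorname{Log}f=\operatorname{Log}g$.

Thus $\operatorname{Log}f$ is the largest symmetric class of regular invariant sets of $f$.

Similarly, call a relation $R\subseteq b_1\times\dots\times b_k$ *stable* if, for every $\sigma\in S_A$, the relation $\sigma R$ is closed under coordinatewise application of $f_{\sigma b_1},\dots,f_{\sigma b_k}$. The menus $b_j$ need not be distinct.

**Proposition 1.**

1. *If $D$ is stable, so is every $D[b_1,\dots,b_k]$. If $R$ is stable, then $\{c:(c(b_1),\dots,c(b_k))\in R\}$ is closed and stable. Intersections of stable sets are stable.*
2. *If $R$ is stable, so is every $\sigma R$.*
3. *A relation defined from stable relations by conjunction, existential quantification and substitution of constants is stable, provided each variable ranges over a fixed menu.*

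*Proof.* The function $c_{\sigma^{-1}}$ takes the value $\sigma(c(b))$ at $\sigma b$. This and locality give item 1. Item 2 is immediate. The constructions in item 3 commute with $\sigma$ and preserve closure under the operations $f_b$; for constants this uses idempotence. ∎

We use Proposition 1 without further reference.

## 3 Menus of any fixed size: Logicality + Locality ≈ Neutrality or Majority

A bijection $\pi:b\to b'$ between menus is an *$f$-isomorphism* if $\pi(f_b(\mathbf x))=f_{b'}(\pi\mathbf x)$ for all $\mathbf x\in b^n$. The rule $f$ *commutes* with $\sigma\in S_A$ if every restriction $\sigma|_b$ is an $f$-isomorphism. It is *neutral* if it commutes with all permutations, or equivalently, if every bijection between menus is an $f$-isomorphism. All invariant sets of a neutral rule are stable.

Let $E_n=\{1,\dots,n\}$ and $\overline K=E_n\setminus K$. For $\mathscr K\subseteq\mathscr P(E_n)$ put $\mathscr K^*=\{K:\overline K\notin\mathscr K\}$. As in [6], $\mathscr K$ is a *decisive coalition* if $\mathscr K=\mathscr K^*$.

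**Definition 4.** A decisive coalition $\mathscr K$ *governs* a menu $b$ if $f_b(\mathbf x)=x$ whenever $\{i:x_i=x\}$ includes a member of $\mathscr K$. The rule is *majoritarian* if one decisive coalition governs all menus.

For example, if $n$ is odd, every local rule that respects absolute majorities is majoritarian, whatever it does when there is no absolute majority. For $r=2$, majoritarian rules are neutral.

We consider three kinds of conditions on a choice function $c$. Here $b\ne b'$, $x\in b$ and $x'\in b'$.

- A *constant* is a condition $c(b)=x$.
- A *link* is a condition $c(b')=\pi(c(b))$, where $\pi:b\to b'$ is a bijection.
- A *clause* is a condition "$c(b)=x$ or $c(b')=x'$".

We identify a condition with the set it defines. Links and clauses are nontrivial regular sets, and constants are always stable.

**Proposition 2.**

1. *If $f$ is neutral, then all links are stable and $\operatorname{Log}f$ contains a nontrivial rational set.*
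2. *If a decisive coalition governs both $b$ and $b'$, then $f$ preserves all clauses on $b,b'$. In particular, all clauses are stable for a majoritarian rule.*

*Proof.* 1. The assertion about links restates neutrality. Take an $(r+1)$-element set $W=\{a_0,a_1,\dots,a_r\}$ and a linear order on $A\setminus W$. For $1\le j\le r$, list $A\setminus W$ in that order, then $a_j$, then $a_0$, then the rest of $W$. Let $c_j$ be the resulting rational function.

These functions agree on each menu not contained in $W$. For each of the $r+1$ menus $b\subseteq W$, the map $j\mapsto c_j(b)$ is a bijection onto $b$. Hence $\{c_1,\dots,c_r\}$ is regular, nontrivial, and defined by constants and links.

2. Suppose $c_1,\dots,c_n$ satisfy the clause, and let $K=\{i:c_i(b)=x\}$. If $K$ belongs to the decisive coalition, the outcome on $b$ is $x$. Otherwise $\overline K$ belongs to it, and the outcome on $b'$ is $x'$. ∎

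We now define five three-agent rules. The first three are
$$\delta_b(x,y,z)=x,\qquad 
\nu_b(x,y,z)=\begin{cases}z,&x=y,\\ y,&x\ne y,\end{cases}\qquad
\mu_b(x,y,z)=\begin{cases}y,&y=z,\\ x,&y\ne z.\end{cases}$$
Up to the order of variables, $\nu_b$ and $\mu_b$ are the discriminator and the dual discriminator [3].

For $r=2,3,4$, identify each menu with $\mathbb Z_2$, $\mathbb Z_3$, $\mathbb Z_2^2$, respectively, and put
$$\lambda_b(x,y,z)=x-y+z.$$
Every permutation of these groups is affine, so $\lambda$ does not depend on the identifications and is neutral. The identifications also make $C$ an abelian group.

For $r\ge3$, fix a linear order on $A$. Let $\kappa_b(x,y,z)$ be the repeated argument if there is one, and the first of $x,y,z$ in this order otherwise. The rule $\kappa$ is majoritarian and not neutral.

**Theorem 1.** *Let $r\ge2$, $|A|\ge r+2$ and $|A|\ne2r$, with $A$ finite or infinite. For a local rule $f$ for $\mathfrak C_r(A)$, the following are equivalent:*

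- (1) *$f$ has a nontrivial symmetric class of regular invariant sets;*
- (2) *$f$ is neutral or majoritarian;*
- (3) *$f$ is logically equivalent to one of $\delta,\nu,\mu$, $\lambda$ (if $r\le4$), $\kappa$ (if $r\ge3$).*

*The following are also equivalent:*

- (1′) *$f$ has a nontrivial symmetric rational class of regular invariant sets;*
- (2′) *$f$ is neutral;*
- (3′) *$f$ is logically equivalent to one of $\delta,\nu,\mu$, $\lambda$ (if $r\le4$).*

*No two of the listed rules are logically equivalent, and their classes are given by the following table.*

| Rule $\chi$ | $\operatorname{Log}\chi$ |
|---|---|
| $\delta$ | all regular sets |
| $\nu$ | regular sets defined by constants and links |
| $\mu$ | regular sets defined by constants, links and clauses |
| $\lambda$ $(r\le4)$ | regular sets that are cosets of subgroups of $C$ |
| $\kappa$ $(r\ge3)$ | regular sets defined by constants and clauses |

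**Theorem 2.** *Let $r\ge2$ and let $f$ be a local rule for $\mathfrak C_r(A)$.*

1. *If $|A|=r+1$, condition (1) holds if and only if $f$ is majoritarian or commutes with all members of a nontrivial normal subgroup of $S_A$.*
2. *If $|A|=2r$, condition (1) holds if and only if either all bijections between complementary menus are $f$-isomorphisms, or each pair of complementary menus is governed by a common decisive coalition, which may depend on the pair.*
3. *If $r\ge3$, conditions (1′) and (2′) are equivalent for all $|A|>r$.*

To treat irregular sets, call $f$ *2-conservative* if $f_b(\mathbf x)\in\{x,y\}$ whenever $x,y\in b$ and $\mathbf x\in\{x,y\}^n$. Majoritarian rules have this property, as do all local rules when $r=2$.

A *contest* is a triple $(b,x,y)$ with $x,y$ distinct elements of the menu $b$. Let $\mathscr K(b,x,y)$ be the family of sets $K\subseteq E_n$ such that $f_b$ returns $x$ when the agents in $K$ choose $x$ and all others choose $y$.

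**Theorem 3.** *Let $3\le r<|A|$ and let $f$ be a local rule for $\mathfrak C_r(A)$.*

1. *The rule $f$ has a nontrivial symmetric class of closed invariant sets if and only if it is 2-conservative or satisfies (1). For $|A|\notin\{r+1,2r\}$ this means that $f$ is 2-conservative or neutral, and the class can then be chosen rational.*
2. *Let $|A|>2r$. There is a closed stable set $D\ne\prod_bD[b]$ if and only if at least one of the following holds:*
   - *$f$ is neutral;*
   - *$f$ is 2-conservative and $\mathscr K(b,x,y)$ depends only on $(x,y)$;*
   - *$f$ is 2-conservative and $\mathscr K(b,x,y)$ depends only on $b\setminus\{x,y\}$.*

**Remarks.**

1. Let $r=2$ and let $A$ be finite. The hypothesis of Theorem 1 becomes $|A|\ge5$, conditions (2) and (2′) coincide, and $\delta,\nu,\lambda,\mu$ are the four rules of [6]. For neutral $f$ we have $\operatorname{Log}f=\operatorname{Inv}f\setminus\{\emptyset\}$. So Theorem 1 yields the main theorem of [6].

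2. For finite $A$, Theorem 3(1) characterizes the rules that are logical in exactly the sense of [6]. Theorem 3(2) gives the answer, for $|A|>2r$, when all Cartesian products are declared trivial.

3. For every $r$, the implication (1)⇒(2) fails at both excluded cardinalities.

   For $|A|=2r$, give each pair of complementary menus a dictator, using at least two different agents.

   For $|A|=r+1$, fix an enumeration of $A$ and take $n=r$. Put $f_b(\mathbf x)=x_2$ if $\mathbf x$, followed by the element of $A\setminus b$, is an even rearrangement of this enumeration. Put $f_b(\mathbf x)=x_1$ otherwise. This rule commutes with the even permutations and is not neutral. Nor is it majoritarian: for $r=2$ that would imply neutrality, and for $r\ge3$ the two-valued tuples would force agent 1 to be a dictator.

   For $r=2$, Theorem 2 lists all exceptions with $|A|=3,4$, of which [6] gives one each.

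## 4 Universal algebraic approach and the proofs of Theorems 1–3

We first reduce the problem to relations between two menus, then classify these relations, and finally use the action of $S_A$ to pass to all menus.

**Definition 5.** A *bond* between distinct menus $b,b'$ is a stable relation $R\subsetneq b\times b'$ whose projections are $b$ and $b'$. The *cross* with centre $(x,x')\in b\times b'$ is the relation $(\{x\}\times b')\cup(b\times\{x'\})$.

We identify bijections with their graphs. So $\pi:b\to b'$ is stable exactly when every map $\sigma\pi\sigma^{-1}:\sigma b\to\sigma b'$ is an $f$-isomorphism.

**Proposition 3.** *Let $D$ be closed and stable, with $D\ne\prod_bD[b]$. Then there are distinct menus $b,b'$ and a stable relation $R\subsetneq D[b]\times D[b']$ with projections $D[b]$ and $D[b']$. In particular, condition (1) holds if and only if there is a bond.*

*Proof.* Since $D$ is closed, there are distinct menus $b_1,\dots,b_k$ and a tuple
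$$(a_1,\dots,a_k)\in\big(D[b_1]\times\dots\times D[b_k]\big)\setminus D[b_1,\dots,b_k].$$
Take $k$ minimal; then $k\ge2$. Let $R=\{(u,v):(u,v,a_3,\dots,a_k)\in D[b_1,\dots,b_k]\}$. It omits $(a_1,a_2)$ and has the required projections by minimality of $k$.

Neither projection is a singleton, since otherwise $R$ would be their product. So $R$ is a bond if $D$ is regular. Conversely, a bond $R$ gives the nontrivial regular stable set $\{c:(c(b),c(b'))\in R\}$. ∎

The following observation turns inclusions into equalities. Let $p,q$ be two contests, or two pairs of the form $(b,x)$ with $x\in b$. Let $F$ be a set-valued function on such objects. Then
$$F(\sigma p)\subseteq F(\sigma q)\text{ for all }\sigma\quad\Longrightarrow\quad F(\sigma p)=F(\sigma q)\text{ for all }\sigma.\tag{$\star$}$$
Indeed, $q=\tau p$ for a permutation $\tau$ of some finite order $k$, and
$$F(\sigma p)\subseteq F(\sigma\tau p)\subseteq\dots\subseteq F(\sigma\tau^kp)=F(\sigma p).$$

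For contests $p,q$, write $p\approx q$ if $\mathscr K(\sigma p)=\mathscr K(\sigma q)$ for all $\sigma\in S_A$. For a 2-conservative rule, $\mathscr K(b,y,x)=\mathscr K(b,x,y)^*$.

**Proposition 4.**

1. *If some menu has a stable subset $N$ with $2\le|N|<r$, then $f$ is 2-conservative.*
2. *Let $f$ be 2-conservative. If a stable relation $R\subseteq b\times b'$ contains $(x,x')$ and $(y,y')$ but not $(x,y')$, then $(b,x,y)\approx(b',x',y')$.*

*Proof.* 1. All $|N|$-element subsets of all menus are stable. Each two-element subset of a menu is an intersection of these.

2. The hypothesis implies $x\ne y$ and $x'\ne y'$. Let $K\in\mathscr K(\sigma b,\sigma x,\sigma y)$. Give the agents in $K$ the pair $(\sigma x,\sigma x')$ and the others the pair $(\sigma y,\sigma y')$. The outcome lies in $\sigma R$ and has first coordinate $\sigma x$. Its second coordinate cannot be $\sigma y'$, so it is $\sigma x'$. Thus $K\in\mathscr K(\sigma b',\sigma x',\sigma y')$, and $(\star)$ applies. ∎

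Elements as in item 2 exist whenever $R$ is not the product of its projections.

Call $f$ *degenerate* if $r\ge3$ and every $f_b$ is a projection, or if $r=4$ and every $f_b$ is the sum in $\mathbb Z_2^2$ of an odd number of its variables. The set $I_b\subseteq E_n$ of variables used may depend on $b$.

The next statement is a variant, for conjugation-invariant families of operations, of the simplicity of homogeneous algebras [4]. The affine exceptions on at most four elements are familiar from that theory [2].

**Proposition 5.** *If $f$ is not degenerate, then every stable reflexive symmetric relation $\theta\subseteq b\times b$ is the diagonal or $b\times b$.*

*Proof.* Suppose $\theta$ is a counterexample that is minimal under inclusion. Then $r\ge3$. View $\theta$ as a graph on $b$. If a permutation $\rho$ of $b$ maps some edge to itself, then $\theta\cap\rho\theta$ is stable and has an edge. By minimality, $\rho$ is an automorphism of $\theta$.

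If $xy$ and $xz$ are distinct edges, the automorphisms include $(x\,y)$, $(x\,z)$ and all permutations of $b\setminus\{x,y\}$. These generate all permutations of $b$, so $\theta$ is complete, a contradiction. Hence $\theta$ is a matching. If it has edges $xy$ and $zw$ and there is a fifth vertex $u$, then $(w\,u)$ produces the edge $zu$, again a contradiction. Two cases remain.

*Case 1: $\theta$ has one edge.* Every equivalence relation on a menu $e$ is a composition of images of $\theta$, and so is stable. Use the equivalence with classes $\{x\}$ and $e\setminus\{x\}$. It gives a family $\mathscr U_x$ such that
$$f_e(\mathbf x)=x\iff\{i:x_i=x\}\in\mathscr U_x.$$
By idempotence, $\emptyset\notin\mathscr U_x$. Two-valued tuples then show that $\mathscr U_x=\mathscr U_y^*$ for $x\ne y$. Since $r\ge3$, all the $\mathscr U_x$ equal one family $\mathscr U=\mathscr U^*$.

We finish with the usual ultrafilter argument. Three-valued tuples show that $\mathscr U$ contains exactly one part of each partition of $E_n$ into three possibly empty parts. If a minimal $K\in\mathscr U$ split into nonempty sets $K_1,K_2$, then none of $K_1,K_2,\overline K$ would lie in $\mathscr U$. So $K=\{i\}$, and no set omitting $i$ lies in $\mathscr U$. Hence $f_e$ is the $i$-th projection.

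*Case 2: $r=4$ and $\theta$ is a perfect matching.* On each menu $e=\mathbb Z_2^2$ all three perfect matchings are stable. They express equality of the first coordinates, of the second coordinates, and of the coordinate sums. So there are Boolean functions $g,h,k$ with
$$f_e((u_1,v_1),\dots,(u_n,v_n))=(g(\mathbf u),h(\mathbf v)),\qquad g(\mathbf u)+h(\mathbf v)=k(\mathbf u+\mathbf v).$$
Since $g(\mathbf 0)=h(\mathbf 0)=0$, we get $g=h=k$, and this function is additive. Thus $f_e$ is a sum of variables, and their number is odd by idempotence.

In both cases $f$ is degenerate, a contradiction. ∎

Bijections and crosses are known to describe binary invariant relations in several situations. These include the dual discriminator [3], idempotent algebras with restrictions on their subalgebras [10], and clones with sufficiently many majority operations [5, Lemma 2]. Here symmetry takes the place of those hypotheses.

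**Theorem 4.** *Let $R$ be a bond between $b$ and $b'$. If $f$ is degenerate, then every bijection $b\to b'$ is stable. If $f$ is not degenerate, then $R$ is a bijection or a cross.*

*Proof.* A degenerate rule is 2-conservative, and $\mathscr K(e,x,y)=\{K:|K\cap I_e|\text{ is odd}\}$. Proposition 4(2) therefore gives $I_{\sigma b}=I_{\sigma b'}$ for all $\sigma$. So every bijection $\sigma b\to\sigma b'$ is an $f$-isomorphism.

Now suppose that $f$ is not degenerate and $R$ is not a bijection. Then $|R|>r$. The *column* of $y'\in b'$ is $\{u\in b:(u,y')\in R\}$, and the *rows* of elements of $b$ are defined symmetrically.

*Step 1: some column and some row are full.* We use a standard device from the proof of Rosenberg's completeness theorem [8]. Let $\rho_k\subseteq b^k$ consist of the tuples whose entries lie in a common column. These relations are stable. The relation $\rho_2$ is reflexive and symmetric, and it is not the diagonal because $|R|>r$. So $\rho_2=b^2$ by Proposition 5.

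Suppose $k\ge3$ and $\rho_{k-1}=b^{k-1}$. For any $a_3,\dots,a_k\in b$, the stable relation $\{(u,v):(u,v,a_3,\dots,a_k)\in\rho_k\}$ is reflexive and symmetric and contains all pairs $(a_3,v)$. It therefore equals $b^2$. Hence $\rho_k=b^k$.

Taking $k=r$, we find $x'\in b'$ whose column is $b$. Symmetrically, there is $x\in b$ whose row is $b'$.

*Step 2: every column and every row is full or a singleton.* By symmetry it suffices to treat columns. Suppose the column $N$ of $y'$ satisfies $2\le|N|<r$. Then $r\ge3$, and $f$ is 2-conservative by Proposition 4(1).

For $u\in N$ and $v\in b\setminus N$, the relation $R$ contains $(v,x')$ and $(u,y')$ but not $(v,y')$. Hence
$$(b,v,u)\approx(b',x',y').$$
Using two values of $u$, we get $\mathscr K(e,s,t)=\mathscr K(e,s,t')$ for all menus $e$ and all distinct $s,t,t'\in e$. Applying ${}^*$ gives $\mathscr K(e,t,s)=\mathscr K(e,t',s)$. As $r\ge3$, any two ordered pairs of distinct elements of $e$ are connected by such changes of one entry. So $\mathscr K(e,s,t)$ is a family $\mathscr K_e=\mathscr K_e^*$ depending only on $e$. Moreover, $\mathscr K(\sigma b',\sigma y',\sigma x')=\mathscr K_{\sigma b}$ for all $\sigma$.

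Let $K\in\mathscr K_{\sigma b}$, and let $\mathbf x\in(\sigma b)^n$ satisfy $x_i\in\sigma N$ for $i\in K$. Pair $x_i$ with $\sigma y'$ for $i\in K$, and with $\sigma x'$ for $i\notin K$. All these pairs lie in $\sigma R$, and the outcome on $\sigma b'$ is $\sigma y'$. Thus $f_{\sigma b}(\mathbf x)\in\sigma N$. Taking intersections of images of $N$, we obtain, for every menu $e$ and every $S\subseteq e$ with $1\le|S|\le2$,
$$K\in\mathscr K_e\text{ and }x_i\in S\text{ for all }i\in K\quad\Longrightarrow\quad f_e(\mathbf x)\in S.\tag{$\dagger$}$$

Let $K$ be minimal in $\mathscr K_e$. It is nonempty by idempotence. Suppose it splits into nonempty sets $K_1,K_2$. None of $K_1,K_2,\overline K$ lies in $\mathscr K_e$, so the union of any two of them does. Let these three groups choose distinct options $s,t,u$. By $(\dagger)$ the outcome lies in $\{s,t\}\cap\{t,u\}\cap\{s,u\}=\emptyset$, which is impossible.

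So $K$ is a singleton, and $(\dagger)$ shows that $f_e$ is a projection. This holds for every $e$, so $f$ is degenerate, a contradiction.

*Step 3.* By Steps 1 and 2, each non-full column is $\{x\}$ and each non-full row is $\{x'\}$. Some column is not full, so no element other than $x$ has a full row. Hence $R$ is the cross with centre $(x,x')$. ∎

**Proposition 6.** *Suppose a cross between $b$ and $b'$ is stable.*

1. *If $r=2$, then some bijection $b\to b'$ is stable.*
2. *If $r\ge3$, then there are decisive coalitions $\mathscr K_e$ governing the menus $e$, with $\mathscr K_{\sigma b}=\mathscr K_{\sigma b'}$ for all $\sigma$.*
3. *If $f$ is neutral, then it is majoritarian.*

*Proof.* Let $(x,x')$ be the centre, and take $y\in b\setminus\{x\}$ and $y'\in b'\setminus\{x'\}$. If $r=2$, Proposition 4(2) gives $(b,y,x)\approx(b',x',y')$. This says that the bijection $y\mapsto x'$, $x\mapsto y'$ is stable.

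For any $r$, let $\mathscr F(e,u)$ be the family of sets $K$ such that $f_e(\mathbf x)=u$ whenever $x_i=u$ for all $i\in K$. We claim that, for all $\sigma$,
$$\mathscr F(\sigma b,\sigma y)\subseteq\mathscr F(\sigma b,\sigma x)^*\subseteq\mathscr F(\sigma b',\sigma x').$$
The first inclusion holds because complementary sets cannot force different outcomes. For the second, let $\overline K\notin\mathscr F(\sigma b,\sigma x)$. There is a tuple $\mathbf u$ equal to $\sigma x$ on $\overline K$ with $f_{\sigma b}(\mathbf u)\ne\sigma x$. If $\mathbf v\in(\sigma b')^n$ equals $\sigma x'$ on $K$, then all pairs $(u_i,v_i)$ lie in the image of the cross under $\sigma$. So $f_{\sigma b'}(\mathbf v)=\sigma x'$, as required.

By $(\star)$, both inclusions are equalities. In particular, $\mathscr F(e,v)=\mathscr F(e,u)^*$ for every contest $(e,u,v)$.

If $r\ge3$, it follows that $\mathscr K_e=\mathscr F(e,u)$ is independent of $u$ and satisfies $\mathscr K_e=\mathscr K_e^*$. This gives item 2. If $f$ is neutral, $\mathscr F(e,u)$ is independent of both $e$ and $u$, which gives item 3. ∎

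We now pass from two menus to all menus. Let $\operatorname{Sym}(X)$ be the group of permutations of $A$ that fix every point outside $X$, and let $G_b$ be the setwise stabilizer of $b$. For any function $\Phi$ on $S_A$, the set
$$\operatorname{Per}\Phi=\{\tau:\Phi(\sigma\tau)=\Phi(\sigma)\text{ for all }\sigma\in S_A\}$$
is a subgroup of $S_A$.

**Proposition 7.** *Let a subgroup $H\le S_A$ include $\operatorname{Sym}(A\setminus b)$ and be normalized by $G_b$. Suppose $\tau\in H$ and $b'=\tau b\ne b$. Then at least one of the following holds:*

- (i) *$H$ contains all transpositions;*
- (ii) *$b'=A\setminus b$ and $\operatorname{Sym}(b)\subseteq H$;*
- (iii) *$|A|=r+1$ and $H$ is normal in $S_A$.*

*If $\tau$ is a transposition, then* (i) *holds.*

*Proof.* If $H$ contains one transposition between $b$ and $A\setminus b$, conjugation by $G_b$ gives all of them, and (i) follows. This proves the last assertion.

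If $|A|=r+1$, then $G_b$ is a point stabilizer, and hence a maximal subgroup of $S_A$. The normalizer of $H$ contains $G_b$ and $\tau$, so (iii) holds.

Let $|A|\ge r+2$. Conjugation by $\tau$ shows that $\operatorname{Sym}(A\setminus b')\subseteq H$. If $b\cup b'\ne A$, this group contains a transposition between $b\setminus b'$ and $A\setminus(b\cup b')$, so (i) holds.

If $b\cup b'=A$, it contains a transposition inside $b$. Then $H$ includes $\operatorname{Sym}(b)$, and hence $\operatorname{Sym}(b')$. Either $b\cap b'=\emptyset$, which gives (ii), or $\operatorname{Sym}(b')$ contains a transposition between $b$ and $A\setminus b$, which gives (i). ∎

**Proposition 8.** *Let $b\ne b'$.*

1. *Suppose a bijection $\pi:b\to b'$ is stable. Then $f$ is neutral; or $|A|=2r$ and all bijections between complementary menus are $f$-isomorphisms; or $|A|=r+1$ and $f$ commutes with all members of a nontrivial normal subgroup of $S_A$. If $\pi$ is the restriction of a transposition, then $f$ is neutral.*
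2. *Suppose $r\ge3$ and a cross between $b$ and $b'$ is stable. Then $f$ is majoritarian, or $|A|=2r$ and each pair of complementary menus is governed by a common decisive coalition.*

*Proof.* 1. Let $\Phi(\sigma)$ be the operation $\mathbf x\mapsto\sigma^{-1}f_{\sigma b}(\sigma\mathbf x)$ on $b$. Then $H=\operatorname{Per}\Phi$ consists of the $\tau$ for which $\tau|_b$ is stable. It includes $\operatorname{Sym}(A\setminus b)$ and contains every extension of $\pi$. It is normalized by $G_b$, because $\rho\in G_b$ maps the graph of $\tau|_b$ to that of $(\rho\tau\rho^{-1})|_b$. Apply Proposition 7.

In case (i), every bijection from $b$ onto a menu extends to a product of transpositions, and so is an $f$-isomorphism. Composing these maps and their inverses shows that $f$ is neutral.

In case (ii), all bijections $b\to A\setminus b$ are stable, which gives the second alternative.

In case (iii), let $\rho\in H$. For every $\sigma$ we have $\sigma^{-1}\rho\sigma\in H$, so $\rho|_{\sigma b}$ is an $f$-isomorphism. Thus $f$ commutes with $\rho$.

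2. Take the coalitions from Proposition 6(2) and put $H=\operatorname{Per}(\sigma\mapsto\mathscr K_{\sigma b})$. This group includes $G_b$ and contains every $\tau$ with $\tau b=b'$. Since it contains a transposition, case (iii) of Proposition 7 implies case (i). In case (i), $\mathscr K_e$ is independent of $e$, so $f$ is majoritarian. Case (ii) gives the second alternative. ∎

We can now prove the results of Section 3.

**Proof of (1)⇔(2) and of Theorem 2(1),(2).** By Proposition 3, Theorem 4 and Proposition 6(1), condition (1) yields a stable bijection between distinct menus or, with $r\ge3$, a stable cross between them. Proposition 8 gives the stated conclusions.

Conversely, neutral and majoritarian rules satisfy (1) by Proposition 2. If $f$ commutes with all members of a nontrivial normal subgroup, choose a member $\rho$ and a menu $b$ with $\rho b\ne b$. Then $\rho|_b$ is stable by normality. For $|A|=2r$, the two stated conditions make, respectively, the links and the clauses on complementary menus stable. ∎

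**Proof of (1′)⇔(2′) and of Theorem 2(3).** Proposition 2 gives (2′)⇒(1′), since images of a rational set are rational. For $r=2$ and $|A|\ge5$, the converse follows from (1)⇒(2).

Let $3\le r<|A|$, and let $D\in\operatorname{Log}f$ be rational and nontrivial. For each $c\in D$ fix a linear order that induces it, and let $t_c(S)$ be the first element of a finite nonempty set $S$ in this order.

Being regular and nontrivial, $D$ has two distinct free menus $b,b'$. If $t_c(b\cup b')$ were the same for all $c\in D$, one of these menus would not be free. So it takes two distinct values. Choose an $(r+1)$-element set $W\subseteq b\cup b'$ containing both, and put $T=\{t_c(W):c\in D\}$. Then $|T|\ge2$.

If $w\in W\setminus T$, then $D[W\setminus\{w\}]=T$, and regularity gives $T=W\setminus\{w\}$. So in every case there is $w\in W$ such that the menu $e=W\setminus\{w\}$ is contained in $T$. Take $a\in e$ and put $e'=W\setminus\{a\}$.

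The relation $R=D[e,e']$ contains $(s,s)$ for every $s\in e\cap e'$. By rationality it contains no pair $(s,s')$ of distinct elements of $e\cap e'$. Since $|e\cap e'|=r-1\ge2$, both menus are free and $R$ is a bond. It is not a cross, because a cross containing $(s,s)$ and $(s',s')$ has centre $(s,s')$ or $(s',s)$.

By Theorem 4, either all bijections $e\to e'$ are stable, or $R$ is the bijection fixing $e\cap e'$ pointwise. In both cases the restriction of the transposition $(a\,w)$ to $e$ is stable. By Proposition 8(1), $f$ is neutral. ∎

**Proof of the remaining assertions of Theorem 1.** Let $f$ be neutral or majoritarian. We compute $\operatorname{Log}f$ in four cases.

*Case 1: $f$ is dictatorial, that is, a projection.* Every set is stable. This case contains $\delta$.

*Case 2: $r\le4$, $f$ is not dictatorial, and there are integers $a_i$ with $f_b(\mathbf x)=\sum a_ix_i$ for all $b$.* Let $p\in\{2,3\}$ be the exponent of the group. Idempotence gives $\sum a_i\equiv1\pmod p$, so $f$ is neutral and preserves all cosets.

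If $p=2$, the number of odd coefficients is odd and at least three. Identifying variables gives $x+y+z$. If $p=3$, some set of coefficients has sum $2$ modulo $3$. Identifying variables gives $g(x,y)=2x+2y$, and $g(g(x,z),y)=x-y+z$.

So every invariant set is closed under $x-y+z$ and, if nonempty, is a coset. Thus $\operatorname{Log}f$ consists of the regular cosets. This case contains $\lambda$.

*Case 3: $f$ is majoritarian and not dictatorial.* A minimal member $K$ of the governing coalition $\mathscr K$ has at least two elements. Split it into nonempty sets $K_1,K_2$. The union of any two of $K_1,K_2,\overline K$ lies in $\mathscr K$. Identifying the variables within these three sets gives, on each menu, a *majority operation*: a ternary operation that returns any repeated argument. This cannot happen for a projection or a sum in $\mathbb Z_2^2$, so $f$ is not degenerate.

We use the Baker–Pixley theorem [1] in the following form. If a subset of a finite product is closed under coordinatewise majority operations, then it contains every tuple all of whose pairs of coordinates lie in its corresponding binary projections.

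Since each $D\in\operatorname{Log}f$ is closed, it is therefore defined by the conditions $(c(b),c(b'))\in D[b,b']$ for $b\ne b'$. By regularity and Theorem 4, each of these is vacuous, a conjunction of constants, a stable link, or a clause.

All clauses are stable by Proposition 2. If $f$ is neutral, so are all links, and we obtain the row of the table for $\mu$. If $f$ is not neutral, then $r\ge3$ and no link is stable, by Proposition 8(1). We then obtain the row for $\kappa$. The rules $\mu$ and $\kappa$ belong to these two subcases, respectively.

*Case 4: $f$ is neutral and Cases 1–3 do not apply.* Then $f$ is not degenerate, since a neutral degenerate rule falls under Case 1 or 2. It is not majoritarian either. By Theorem 4 and Proposition 6(3), every bond is a bijection.

Let $D\in\operatorname{Log}f$. Call free menus $b,b'$ equivalent if $D[b,b']$ is a bijection, and choose one representative of each class. We claim that $D[b_1,\dots,b_k]=b_1\times\dots\times b_k$ for all distinct representatives $b_1,\dots,b_k$.

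Take a counterexample with $k$ minimal. Then $k\ge3$. Fixing the last $k-3$ entries of a missing tuple gives a stable relation $Q\subsetneq b_1\times b_2\times b_3$ whose binary projections are all full. Each section of $Q$ obtained by fixing one coordinate is therefore full or a bijection. If one section were full, every section in another direction would contain a full row or column and so be full. This contradicts the choice of $Q$. Thus all sections are bijections, and $Q$ is the graph of a Latin square $q:b_1\times b_2\to b_3$.

Suppose $r\ge4$. Then neutrality implies 2-conservativity: an outcome $z\notin\{x,y\}$ on a tuple from $\{x,y\}^n$ could be moved by a transposition of the menu that fixes $x$ and $y$. So, for distinct $s,t\in b_3$, the relation $\{(u,v):q(u,v)\in\{s,t\}\}$ is a bond with two elements in each row. This is impossible.

Suppose $r\le3$. A Latin square of order at most three is determined by its first row and column. So we can identify the three menus with $\mathbb Z_r$ in such a way that $q(u,v)=u+v$. By neutrality, all the $f_b$ become one operation on $\mathbb Z_r$, whichever identifications are used. It preserves $Q$, so it is additive. Then $f$ falls under Case 1 or 2, a contradiction. This proves the claim.

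By the claim, a function satisfying all constants and links valid on $D$ agrees with a member of $D$ on each finite set of menus. Since $D$ is closed, it is defined by these constants and links. Together with Proposition 2, this gives the row for $\nu$.

The rule $\nu$ does belong to Case 4. We have $\nu_b(x,y,x)=\nu_b(x,x,y)=\nu_b(x,y,y)=y$. A governing coalition would contain both $\{2\}$ and $\{3\}$, which is impossible. A linear representation would have coefficients $0,1,1$, whose sum is not $1$ modulo $p$.

We have proved the table, (2)⇒(3) and (2′)⇒(3′). The implications (3)⇒(1) and (3′)⇒(1′) follow by applying Proposition 2 to the listed rules.

Finally, identify three distinct menus with an abelian group of order $r$, using the identifications above if $r\le4$. Put
$$L=\{c:c(b_1)+c(b_2)+c(b_3)=0\}.$$
This proper regular subset of $C$ satisfies no constant, link or clause. So it is stable for $\delta$ and $\lambda$, but not for $\nu,\mu,\kappa$.

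A clause separates $\delta$ from $\lambda$, since a cross has $2r-1$ elements and $2r-1$ does not divide $r^2$. Links but no clauses are stable for $\nu$, clauses but no links for $\kappa$, and both for $\mu$. Hence the listed rules are pairwise inequivalent. ∎

**Proof of Theorem 3.** If $f$ is not 2-conservative, every nonempty closed stable set is regular, by Proposition 4(1). Such a rule is not majoritarian. So for these rules both items follow from Theorem 1.

Now let $f$ be 2-conservative.

1\. Take two linear orders that list $A\setminus b$ first, in the same way, and then list a menu $b$ starting from different elements. Their choice functions differ only on $b$. They form a closed rational stable set, which is nontrivial because $r\ge3$.

2\. Suppose $D\ne\prod_bD[b]$ is closed and stable. Propositions 3 and 4(2) give contests $p=(b,x,y)$ and $q=(b',x',y')$ with $b\ne b'$ and $p\approx q$. Put
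$$T=b\setminus\{x,y\},\qquad U=A\setminus b,\qquad \Phi(\sigma)=\mathscr K(\sigma p),\qquad H=\operatorname{Per}\Phi.$$
The group $H$ includes $\operatorname{Sym}(T)$ and $\operatorname{Sym}(U)$. It contains a permutation taking $p$ to $q$, so it also includes $\operatorname{Sym}(A\setminus b')$. It is normalized by $(x\,y)$, because $\Phi(\sigma(x\,y))=\Phi(\sigma)^*$.

Since $|A|>2r$, the group $H$ contains a transposition $(u\,w)$ with $u\in b\setminus b'$ and $w\notin b\cup b'$. If $u\in T$, then $H$ contains all transpositions of $T\cup U$, so $\mathscr K(e,s,t)$ depends only on $(s,t)$. If $u\in\{x,y\}$, then $H$ contains both $(x\,w)$ and $(y\,w)$, and hence all transpositions of $A\setminus T$. Then $\mathscr K(e,s,t)$ depends only on $e\setminus\{s,t\}$.

Conversely, each of the three conditions gives contests $(b,x,y)\approx(b',x',y')$ with $b\ne b'$. The relation $\{(x,x'),(y,y')\}$ is then stable. It defines a closed stable set that is not a product. ∎

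## 5 Concluding remarks

Outside the two exceptional cardinalities, a local rule has a nontrivial regular stable domain for one of two reasons. Neutrality makes links stable, and the majority principle makes clauses stable. For two-element menus the second property implies the first, which explains why only neutrality appears in [6]. For larger menus they separate, and only neutrality yields nontrivial regular stable domains that are rational.

For $r\ge3$, logical equivalence compares only the regular stable sets, and we have not classified rules by all their invariant sets. Multiple choice and models with menus of several sizes are also not covered. In the case of multiple choice, the stabilizer of a menu no longer induces all permutations of the possible answers, so Proposition 5 would need a replacement.
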